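\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tc}{t_{\mathrm{cut}}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}

\begin{document}

\title[Nilpotent approximation of the cut time]{On nilpotent approximation of the cut time in step two and its failure for growth vector $(4,7)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Nilpotent approximation, cut time, abnormal geodesics, path geometry}
\subjclass[2020]{53C17, 49K15}

\begin{abstract}
We decide which step--two Carnot groups determine, to leading order, the cut time of short non--abnormal geodesics in all smooth sub--Riemannian structures that they approximate. All groups of dimension at most six do, and the path geometry group with growth vector $(4,7)$ does not. For smooth metrics on path geometries, we show that near suitably curved abnormal geodesics the normalized cut time passes through the doubled first zeros of Bessel functions. For analytic metrics on the $(4,7)$ path distribution, its limit values form either the point $2\pi$ or the interval $[2\pi,8.98\ldots]$. The second case occurs for a trident robot.
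\end{abstract}

\maketitle

\section{Introduction}

The nilpotent approximation replaces a sub--Riemannian manifold near a point by a Carnot group, where geodesics can often be computed and symmetries help to find where they stop being optimal. The purpose is to learn about short optimal trajectories of the original system. Distances are known to converge under this approximation, but this does not imply that cut times converge. In this paper, we determine when they do for structures of step two.

Our motivation is the planar trident mechanism of Hrdina and Zalabov\'a, \cite{HZ}. Its configuration space carries a generalized path geometry with growth vector $(4,7)$. Hrdina, N\'avrat and Zalabov\'a pass to the nilpotent approximation to study its local optimal control, and they find the cut time of the geodesics fixed by a symmetry, \cite{HNZ}. The optimal synthesis on this group is now complete, \cite{Li,MM2,NZ}. The control of a non--abnormal geodesic rotates with some frequency $\omega$, and the cut time is $2\pi/\omega$ if $\omega\neq0$. We will see that the mechanism itself behaves differently at arbitrarily small scales.

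The same formula holds on step--two groups of corank at most two and on the GM--groups of Li, \cite{BBG,LZ}. For general non--nilpotent metrics, the expansions of cut and conjugate times known to us concern corank one, namely contact and quasi--contact structures, \cite{Ag,EGK,Ch,Sa}. In step three, the Martinet case shows that the nilpotent model can be misleading near abnormal minimizers, \cite{BT}. In step two there are no strictly abnormal minimizers, and one might expect no such effect.

In Section \ref{sec2}, we attach two numbers $\tau_-\le\tau_+$ to each geodesic of a step--two Carnot group. They are defined by its cut time, conjugate times and corank. In Section \ref{sec3}, we consider geodesics without abnormal initial arcs in an arbitrary smooth step--two structure. Theorem \ref{thm1} shows that, as $\omega\to\infty$, all limit values of $\omega\tc$ lie between the numbers $\tau_\pm$ of the limit geodesic. Theorem \ref{thm2} is the converse. If $\tau_-<\tau_+$, then $\omega\tc$ fails to converge for some smooth structure with the same tangent group, along geodesics whose base points tend to the given point. Thus the nilpotent approximation determines the cut time if and only if $\tau_-=\tau_+$ for all geodesics. This always holds in dimension at most six, and it fails for the group of \cite{HNZ}.

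In Section \ref{sec4}, we describe the failure on path geometries with growth vector $(n+1,2n+1)$. Take a geodesic at an angle $\omega^{-\beta}$ to the integrable subdistribution, where $r-1<\beta<r\le n-1$. Suppose that the nearby geodesic of a leaf has $r$ independent derivatives. Theorem \ref{thm3} shows that $\omega\tc$ tends to twice the first positive zero of the Bessel function $J_{r-1/2}$. This gives the staircase
$$2\pi,\qquad 8.986\ldots,\qquad 11.526\ldots,\qquad\ldots,$$
of which the Carnot group sees only the first step. For analytic metrics and $n\ge3$, Theorem \ref{thm4} shows that the nilpotent value is always correct exactly when the geodesics of the leaves are straight. They are not straight for the trident mechanism with the standard cost on its prismatic joints. Some of its geodesics stay optimal $43\%$ longer than predicted.

The comparison of the index of the second variation with the corank goes back to Agrachev and Sarychev, \cite{AS}. We combine it with a degree argument that survives perturbation. All our results concern the leading order, and we do not compute the transition between two steps of the staircase.

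\section{Model Carnot group and its perturbations}\label{sec2}

Let $(M,\D,g)$ be a smooth sub--Riemannian manifold of constant rank $d$ and corank $m\ge1$ with $\D+[\D,\D]=TM$. All length minimizers are then normal, \cite{ABB}. By a geodesic we mean a normal geodesic parametrized by arc length. The \emph{corank} of an arc is the codimension of the image of the differential of the end--point map. A geodesic is \emph{regular} if all its initial arcs have corank zero.

Fix $q\in M$. For $p$ near $q$, choose coordinates $(z,y)\in\R^d\times\R^m$ centered at $p$ and depending smoothly on $p$, such that
$$\D=\{dy=A(z,y)\,dz\},\quad g=G(z,y)(dz,dz),\quad A(0)=0,\quad G(0)=\mathrm{id}.$$
Let $A_0(z)$ be the part of $A$ linear in $z$. Put $[a,b]=A_0(a)b-A_0(b)a$ and $\langle J_wa,b\rangle=w\cdot[a,b]$. The map $w\mapsto J_w$ is injective. The \emph{frequency} of the geodesic with initial covector $u\cdot dz+w\cdot dy$ at $p$ is the operator norm $\omega=\|J_w\|$. A different choice of coordinates changes $\omega$ by a bounded amount. The tangent group $N$ at $q$ is given by $dy=A_0(z)dz$ and the metric $|dz|^2$, with $A_0$ taken at $q$.

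\begin{defn}
A sequence of geodesics with initial covectors $(u_k,w_k)$ at $p_k$ has the \emph{direction} $(u,\theta)$ at $q$ if $p_k\to q$, $\omega_k\to\infty$ and $(u_k,w_k/\omega_k)\to(u,\theta)$.
\end{defn}

Every sequence with $p_k\to q$ and $\omega_k\to\infty$ has a subsequence with a direction. A direction is a covector of $N$ with $|u|=\|J_\theta\|=1$. Its geodesic $\hat\gamma=(\hat z,\hat y)$ satisfies $\dot{\hat z}=e^{tJ_\theta}u$. We denote its cut time by $\hat t\in(0,\infty]$.

Fix $T>0$. A horizontal curve on $[0,T]$ starting at the origin is determined by its component $z\in H^1$. Put $\|z\|^2=\int_0^T|\dot z|^2$ and $H=H^1_0([0,T],\R^d)$. On $N$, the energy of the curve is $\frac12\|z\|^2$ and its final $y$--coordinate is $Q(z)=\int_0^T A_0(z)\dot z$. For $v\in H$ we have
$$Q(v)=\tfrac12\int_0^T[v,\dot v],\qquad Lv:=dQ_{\hat z}(v)=\int_0^T[v,\dot{\hat z}],$$
and we put
$$I(v)=\tfrac12\|v\|^2-\theta\cdot Q(v).$$
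The map $Q$ is weakly continuous, and $2I$ is the identity plus a compact form. By analyticity, $\im L$ does not depend on $T$. Its codimension $c$ is the corank of $\hat\gamma$. Let $\Pi$ be the orthogonal projection onto $(\im L)^\perp$. The conjugate times are
$$\tau_j=\inf\{T:\ I|_{\ker L}\text{ has index at least }j\},\qquad j\ge1.$$
They are finite, and we put $\tau_0=\tau_1$. We define
\begin{equation}\label{taupm}
\tau_-=\min(\hat t,\tau_1),\qquad \tau_+=\min(\hat t,\tau_c).
\end{equation}
For $T<2\pi$, Wirtinger's inequality gives $I>0$ on $H\setminus0$. Hence $\tau_-\ge2\pi$, as in \cite{LZ}. We will also use the weakly compact set
$$\C=\{e\in\ker L:\ \|e\|\le1,\ \theta\cdot Q(e)\ge\tfrac12\}.$$
Its elements are non--zero and satisfy $I(e)\le0$.

Take a sequence with direction $(u,\theta)$ and put $\eps=1/\omega_k$. We divide lengths and $z$ by $\eps$, and $y$ by $\eps^2$. Then $A$ and $G$ become $\eps^{-1}A(\eps z,\eps^2y)$ and $G(\eps z,\eps^2y)$, and the cut time becomes $\omega\tc$. The rescaled structures converge to $N$ with all derivatives on compact sets. Let $E_k$ and $Y_k$ denote their energy and final $y$--coordinate, and let $z_k$ be the rescaled geodesic on $[0,T]$. Then
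\begin{equation}\label{approx}
\begin{gathered}
E_k\to\tfrac12\|\cdot\|^2\ \text{ and }\ Y_k\to Q\ \text{ in }C^2\text{ on bounded sets},\qquad z_k\to\hat z,\\
dE_k(z_k)=\theta_k\cdot L_k\ \text{ on }H,\qquad \theta_k\to\theta,
\end{gathered}
\end{equation}
where $L_k=dY_k(z_k)|_H$ and $\theta_k$ is the $y$--part of the final covector. We call $v\in H$ a \emph{competitor} if $Y_k(z_k+v)=Y_k(z_k)$. The next lemma applies to any structures converging to $N$ and geodesics satisfying \eqref{approx}.

\begin{lemma}\label{lem1}
\textup{(a)} Let $v_k\neq0$ be bounded and $I(v_k)\le-\kappa\|v_k\|^2$ for a fixed $\kappa>0$. Suppose that $v_k$ is a competitor, or that $L_k$ is onto and $L_kv_k=0$. Then $z_k$ is not minimizing for large $k$.

\textup{(b)} Suppose that no $z_k$ is minimizing. Then, along a subsequence, there are bounded competitors $v_k\ne0$ such that $v_k/\|v_k\|$ converges weakly to some $e$ with $\theta\cdot Q(e)\ge\frac12$. If moreover $T<\hat t$, then $\|v_k\|\to0$ and $e\in\C$.
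\end{lemma}

\begin{proof}
Taylor's formula for $E_k-\theta_k\cdot Y_k$ at its critical point $z_k$ gives
\begin{equation}\label{taylor}
E_k(z_k+v)-E_k(z_k)=I(v)+o(1)\|v\|^2,
\end{equation}
uniformly for bounded competitors $v$. This proves the first case of (a). In the second case, the implicit function theorem gives competitors $sv_k+O(s^2)$, and the first case applies to them.

For (b), parametrize a shorter curve with constant speed. It gives a bounded competitor $v_k$ of smaller energy, and \eqref{taylor} yields $\theta\cdot Q(e)\ge\frac12$. Let $T<\hat t$. Then $\hat\gamma|_{[0,T]}$ is the only minimizer between its ends. Indeed, another one could be prolonged by $\hat\gamma$ to a minimizer, and minimizers on $N$ are analytic. A weak limit $v$ of $v_k$ satisfies $Q(\hat z+v)=Q(\hat z)$ and $\|\hat z+v\|\le\|\hat z\|$, so $v=0$. Hence $Q(v_k)\to0$, and \eqref{taylor} gives $\|v_k\|\to0$. Finally, $L_kv_k=O(\|v_k\|^2)$ implies $Le=0$.
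\end{proof}

\begin{lemma}\label{lem2}
\textup{(a)} If $T<\tau_j$, then every subspace of $\ker L$ on which $I\le0$ has dimension less than $j$.

\textup{(b)} If $T=\tau_1<\hat t$, then $\Pi Q$ has no zero on $\C$.

\textup{(c)} If $c\ge1$ and $T>\tau_c$, then there is a $c$--dimensional subspace $P\subset\ker L$ such that $I<0$ and $\Pi Q\neq0$ on $P\setminus0$.
\end{lemma}

\begin{proof}
Suppose that $e\in H$ is a critical point of $\frac12\|\cdot\|^2-\mu\cdot Q-\nu\cdot L$ for some $\mu,\nu\in\R^m$. Then $\ddot e-J_\mu\dot e=J_\nu\dot{\hat z}$, so $e$ is analytic. In particular, $e=0$ if it vanishes on an interval.

(a) Extend the subspace by zero to $[0,T']$ with $T<T'<\tau_j$. By the observation above, it meets the radical of $I|_{\ker L}$ trivially. It therefore projects injectively to the negative spectral subspace, whose dimension is less than $j$.

(b) We work on $[0,T']$ with $\tau_1<T'<\hat t$. Given $v\in\ker L$, choose $v'\in H$ with $Lv'=\Pi Q(v)-Q(v)$. Replacing $\hat z$ by $\hat z+sv+s^2v'$ moves the end point by $s^2\Pi Q(v)+O(s^3)$. It changes the energy by $s^2(I(v)+\theta\cdot\Pi Q(v))+O(s^3)$. The squared distance on $N$ is locally Lipschitz in coordinates, \cite{Ri}, and $\hat z$ is minimizing. Thus there is a constant $C$ with
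$$I(v)+C|\Pi Q(v)|\ge0\qquad\text{for all }v\in\ker L.$$
If $e\in\C$ and $\Pi Q(e)=0$, then the extension of $e$ by zero minimizes the left side. So $dI_e$ vanishes on the common kernel of $L$ and $\Pi\,dQ_e$. This makes $e$ a critical point as above, and we get $e=0$, a contradiction.

(c) We first show that $Q$ maps every closed subspace $H'\subset H$ of finite codimension onto $\R^m$. Assign disjoint infinite sets of positive frequencies to the ordered pairs $(a,b)$ of distinct basis vectors of $\R^d$. Consider the loops that run along positively oriented circles in the plane $(a,b)$ with these frequencies. Their span contains a non--zero $v_{ab}\in H'$, and $Q(v_{ab})$ is a positive multiple of $[a,b]$. Different frequencies are $Q$--orthogonal, so $Q(\sum s_{ab}v_{ab})=\sum s_{ab}^2Q(v_{ab})$. These sums fill $\R^m$.

Now let $e_1,\dots,e_c$ be a basis of a negative subspace of $\ker L$, and let $S$ be the unit sphere in this basis. The set $\Pi Q(S)$ has measure zero in $(\im L)^\perp$. Choose $y\in(\im L)^\perp$ with $-y/j^2\notin\Pi Q(S)$ for all integers $j\geq1$. Choose successively $f_i\in\ker L$ with $Q(f_i)=y$, each $Q$--orthogonal to $e_1,\dots,e_c$ and to the preceding $f$'s. For large $j$, the span of the vectors $e_i+f_i/j$ has the required properties.
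\end{proof}

\section{Local control and cut time}\label{sec3}

We can now compare the cut time on $M$ with the data \eqref{taupm} of the tangent group.

\begin{thm}\label{thm1}
On any smooth step--two sub--Riemannian manifold, every sequence of regular geodesics with direction $(u,\theta)$ satisfies
$$\tau_-\le\liminf\omega\tc\le\limsup\omega\tc\le\tau_+.$$
\end{thm}

\begin{proof}
If $T<\tau_-$, then $\C$ is empty by Lemma \ref{lem2}(a). By Lemma \ref{lem1}(b), the arcs $z_k$ are minimizing for large $k$.

If $T>\hat t$, then they are not minimizing for large $k$, because the rescaled distances converge locally uniformly to the distance of $N$, \cite{ABB}. This settles the case $c=0$, since Lemma \ref{lem1}(a) applied to $N$ itself then gives $\hat t\le\tau_1$.

Let $c\ge1$ and $T>\tau_c$. Take $P$ from Lemma \ref{lem2}(c) and a subspace $R\subset H$ that $L$ maps isomorphically onto $\im L$. On the $m$--dimensional space $P\oplus R$, the maps $F_k(v)=Y_k(z_k+v)-Y_k(z_k)$ converge locally in $C^2$ to $F(v)=Lv+Q(v)$. For $e\in P$ and $h\in R$, consider the homotopy
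$$Lh+\Pi Q(e)+s\big(Q(e+h)-\Pi Q(e)\big),\qquad 0\le s\le1.$$
A small zero satisfies $\|h\|=O(\|e\|^2)$, then $\Pi Q(e)=O(\|e\|^3)$, and hence $e=h=0$. So on a small ball $B$, the degree of $F$ equals, up to sign, the degree of $\Pi Q|_P$. This degree is even, because $\Pi Q$ is an even map.

For large $k$, the map $F_k$ has the same even degree on $B$, and $F_k(0)=0$. Hence $F_k$ has another zero $v_k\in B$, or $L_k$ has a non--zero kernel vector $v_k\in P\oplus R$. In both cases
$$|Lv_k|\le\big(C\operatorname{diam}B+o(1)\big)\|v_k\|.$$
If $B$ is small enough, then $v_k$ makes a small angle with $P$, and so $I(v_k)\le-\kappa\|v_k\|^2$. The geodesics are regular, so Lemma \ref{lem1}(a) shows that $z_k$ is not minimizing.
\end{proof}

Whenever the two bounds differ, the limit can fail to exist.

\begin{thm}\label{thm2}
Let $(u,\theta)$ be a direction of a step--two Carnot group $N$ with $\tau_-<\tau_+$. Then there is a smooth step--two structure on $N$ that agrees with the left--invariant one to infinite order at the identity, and a sequence of its regular geodesics with direction $(u,\theta)$ at the identity, such that
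$$\tau_-=\liminf\omega\tc<\limsup\omega\tc.$$
If $\hat\gamma$ is a straight line, we can achieve $\limsup\omega\tc=\tau_+$.
\end{thm}

\begin{proof}
The assumption gives $\tau_-=\tau_1<\hat t$, $c\geq2$ and $\tau_1<\tau_c$. Fix $T<\hat t$, so that $\hat\gamma|_{[0,T]}$ is embedded.

\emph{The perturbation.} Let $B(t):\R^d\to\R^m$ be linear maps, analytic in $t\in\R$, with $B(t)\dot{\hat z}(t)=0$. We call $Kv=\int_0^TBv$ an \emph{admissible} map. Near the arc in $N$, define a function $s$ extending the arc parameter by $\langle z-\hat z(s),\dot{\hat z}(s)\rangle=0$. Locally it depends only on $z$. Let $b$ be $B(s)(z-\hat z(s))$ multiplied by a cut--off function equal to one near the arc. Consider the structure
$$dy=A_0(z)\,dz+\delta\,b\,ds,\qquad g=(1+2\delta\,\theta\cdot b)\,|dz|^2 .$$
The function $b$ vanishes on the arc. The differentials of the end point and of the energy at $\hat z$ become $L+\delta K$ and $\theta\cdot(L+\delta K)$. So the arc remains a geodesic with initial covector $(u,\theta)$, and \eqref{approx} holds as $\delta\to0$.

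Suppose that $\Pi K$ maps $\ker L$ onto $(\im L)^\perp$. Then $L+\delta K$ is onto for small $\delta\neq0$. Its integral kernel is analytic, so the same holds on every initial interval, and the geodesic is regular.

Let $H_0\subset\ker L$ be the space of tangential fields $\phi\dot{\hat z}$. It is the common kernel of the admissible maps. So they are dense among all bounded linear maps $H\to\R^m$ vanishing on $H_0$. The surjectivity condition above is open and dense among them. We also have $I(\phi\dot{\hat z})=\frac12\int\dot\phi^2$, so $I$ is positive on $H_0\setminus0$.

\emph{Early loss of optimality.} Let $\tau_1<T<\hat t$, and take $e\in\ker L$ with $I(e)<0$. Choose an admissible $K$ with $Ke=0$ that satisfies the surjectivity condition. By Lemma \ref{lem1}(a), the arc is not minimizing for small $\delta>0$.

\emph{Late loss of optimality.} Suppose that
\begin{equation}\label{indep}
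\Pi Ke\text{ and }\Pi Q(e)\text{ are linearly independent for all }e\in\C.
\end{equation}
Then the arc is minimizing for small $\delta>0$. Otherwise, Lemma \ref{lem1}(b) gives competitors $v\to0$ such that $v/\|v\|$ tends weakly to some $e\in\C$. They satisfy
$$\delta\,\Pi Kv+\Pi Q(v)=O(\delta\|v\|^2).$$
We divide by $\|v\|(\delta+\|v\|)$ and pass to the limit. This gives a vanishing convex combination of $\Pi Ke$ and $\Pi Q(e)$, contrary to \eqref{indep}.

Condition \eqref{indep} is open in $K$, because $\C$ is weakly compact. It is therefore enough to satisfy it by any bounded $K$ vanishing on $H_0$.

First let $T=\tau_1$. By continuity $I\ge0$ on $\ker L$, so $\C$ is the unit sphere of the null space $W$. We have $W\cap H_0=0$. By Lemma \ref{lem2}, $\dim W<c$ and $\Pi Q\neq0$ on $\C$. For fixed $e$, the failure of \eqref{indep} imposes $c-1$ linear conditions on $K|_W$, while $e$ varies in a sphere of dimension less than $c-1$. Thus a generic $K|_W$ satisfies \eqref{indep}. By weak compactness, the resulting $B$ also works for some $T>\tau_1$.

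Next let $\hat\gamma$ be a line and $T<\tau_c$ arbitrary. Then $J_\theta u=0$ and $\theta\cdot L=0$. The non--positive spectral subspace $W$ of $I|_{\ker L}$ is orthogonal to $H_0$, and $\dim W\le c-1$. Let $K$ be the orthogonal projection onto $W$ followed by an injection into $\theta^\perp\cap(\im L)^\perp$. On $\C$ we have $Ke\neq0$, $\theta\cdot Ke=0$ and $\theta\cdot\Pi Q(e)\ge\frac12$. So \eqref{indep} holds.

\emph{Gluing.} Alternate perturbations of the first kind, with $T\downarrow\tau_1$, and of the second kind. For the latter we use a fixed $T>\tau_1$, or $T\uparrow\tau_c$ if $\hat\gamma$ is a line. By dilations and left translations, place them in disjoint balls that tend to the identity and do not contain it. Take each ball large enough to contain all curves that start at its center and are at most twice as long as the arc. Finally, let the parameters $\delta$ decrease so fast that the sum of the perturbations is smooth and flat at the identity.
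\end{proof}

We say that $N$ \emph{determines the cut time} if the following holds on every smooth structure with tangent group $N$ at a point $q$: the numbers $\omega\tc$ converge along every sequence of regular geodesics that has a direction at $q$.

\begin{cor}\label{cor1}
A step--two Carnot group determines the cut time if and only if $\tau_-=\tau_+$ for all its directions, and the limit is then $\tau_-$. This holds if all its geodesics have corank at most one, if $m\le2$, and whenever $\dim N\le6$.
\end{cor}

\begin{proof}
The criterion follows from Theorems \ref{thm1} and \ref{thm2}. If $c\le1$, then $\tau_-=\tau_+$ by definition. If $c=m=2$, then $L=0$ and $\tau_1=\tau_2=2\pi$, since the circles of period $2\pi$ form a space of dimension at least two. The only other group of dimension at most six is the free group with growth vector $(3,6)$. There $\im L\supset[u,\R^3]$, so $c\le1$.
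\end{proof}

\section{Path geometries and geodesics}\label{sec4}

Let $N_n$ be the Carnot group with coordinates $(x,\ell,y)\in\R\times\R^n\times\R^n$, distribution $\N=\{dy=x\,d\ell\}$ and metric $dx^2+|d\ell|^2$. For $n=3$ this is the group of \cite{HNZ}, with $y$ shifted by $x\ell/2$. For $n\ge3$, the distribution of every generalized path geometry is locally isomorphic to $\N$, \cite[Section 4.4]{CS}. The subdistribution $V=\N\cap\ker dx$ is integrable, and $\ell$ is an affine coordinate on its leaves.

From now on, $M\subset N_n$ is open and connected and $g$ is an arbitrary smooth metric on $\N$. We center the coordinates at $p$ by a left translation. Then we achieve $G(0)=\mathrm{id}$ by an automorphism
$$(x,\ell,y)\mapsto(\kappa x,\ B\ell+xb,\ \kappa By+\tfrac12\kappa x^2b).$$
These maps are affine on the leaves. Thus the tangent group is $N_n$ at every point, $\omega=|w|$, and $Y_k=Q$ exactly.

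Write $v=(\xi,\eta)$. Let $\bar\xi$ be the mean of $\xi$ on $[0,T]$, and let $\Var\xi=\int(\xi-\bar\xi)^2$. Then $Q(v)=\int\xi\dot\eta$ and
\begin{equation}\label{Ipath}
2I(v)=\int\dot\xi^2-\Var\xi+\int|\dot\eta-(\xi-\bar\xi)\theta|^2 .
\end{equation}
The vector $v$ is a competitor for the arc $(x,\ell)$ if and only if
\begin{equation}\label{constr}
\int\xi\dot\ell+\int(x+\xi)\dot\eta=0 .
\end{equation}
In particular, a geodesic is regular if $\dot x(0)\ne0$.

Let $T_r$ be twice the first positive zero of $J_{r-1/2}$. So $T_1=2\pi$, and $T_2=8.986\ldots$ is the first positive root of $\tan(T/2)=T/2$. The following eigenvalue problem is classical, see \cite{Pe}. We include the short computation.

\begin{lemma}\label{lem3}
Let $r\ge1$. Consider $\int\dot\xi^2-\xi^2$ on the functions in $H^1_0[0,T]$ that are $L^2$--orthogonal to all polynomials of degree less than $r$. This form is positive definite for $T<T_r$. Its index is at least one exactly for $T>T_r$, and at least two exactly for $T>T_{r+1}$.
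\end{lemma}

\begin{proof}
Rescale to $[-1,1]$ and put $\kappa=T/2$. The eigenfunctions satisfy $\xi''+\kappa^2\xi=$ a polynomial of degree less than $r$, and we may assume that they are even or odd. So $\xi$ is a multiple of $\cos\kappa s$ or $\sin\kappa s$ with its Legendre components of degree less than $r$ removed. In terms of spherical Bessel functions,
$$e^{i\kappa s}=\sum_l(2l+1)i^lj_l(\kappa)P_l(s),\qquad (2l+1)j_l=\kappa(j_{l-1}+j_{l+1}).$$
The series for $\xi(1)$ telescopes to a multiple of $j_{r-1}(\kappa)$ or $j_r(\kappa)$, according to parity. So the admissible values of $\kappa$ are the positive zeros of $J_{r-1/2}$ and $J_{r+1/2}$, and these zeros interlace.
\end{proof}

A geodesic of $N_n$ with non--constant $x$ has $c=0$ and $\hat t=2\pi$, \cite{Li,MM2,NZ}. In all other directions, $\hat\gamma$ is a line with $u\in V$ and $\theta\perp u$. Then $Lv=u\int\xi$ and $c=n-1$. By \eqref{Ipath} and Lemma \ref{lem3}, we get $\tau_1=2\pi$ and $\tau_2=T_2$. So $N_n$ does not determine the cut time for $n\ge3$, and the dimension bound in Corollary \ref{cor1} is sharp. We now show that the failure needs neither a change of the distribution nor flat functions.

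Take a geodesic of $g$ starting at $p$. Let $\chi$ be the Riemannian geodesic of the leaf through $p$ whose initial velocity is the $V$--component of the initial velocity. We write $\chi$ in the coordinate $\ell$ and do not rescale it.

\begin{prop}\label{prop1}
Let $(x,\ell,y)$ be the rescaled geodesic on $[0,T]$, and put $a=\max|\dot x|$. Then, as $\eps=1/|w|\to0$, uniformly for $p$ near $q$,
\begin{align}
\dot\ell(t)&=\chi'(\eps t)+x(t)\,\eps w+O(\eps a),\label{eql}\\
\dot x(t)+\int_0^tx&=\dot x(0)+\eps\int_0^t(f-w\cdot\chi')(\eps s)\,ds+O(\eps a).\label{eqx}
\end{align}
Here the function $f$ is smooth in its argument, in $p$ and in $\chi'(0)$, and it does not depend on $w$.
\end{prop}

\begin{proof}
Let $G$ denote the rescaled metric and put $(h_0,h)=G\dot z$. The geodesic equations are
\begin{gather*}
\dot h_0=\tfrac12\partial_xG(\dot z,\dot z)-\nu\cdot\dot\ell,\qquad
\tfrac{d}{dt}(h-x\nu)=\tfrac12\partial_\ell G(\dot z,\dot z),\\
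\dot\nu=\tfrac12\partial_yG(\dot z,\dot z),\qquad \nu(0)=\eps w.
\end{gather*}
We have $x,y=O(a)$. The matrix $G-\mathrm{id}$ and its derivatives are $O(\eps)$. Put $\Delta(t)=\dot\ell(t)-\chi'(\eps t)$ and $D=\max|\Delta|$. If we evaluate $(G-\mathrm{id})\dot z$ or $\partial G(\dot z,\dot z)$ on the rescaled leaf geodesic instead, the error is $O(\eps(a+D))$.

Integrate the second equation and subtract the integrated equation of the leaf geodesic. This gives $\Delta=x\nu+O(\eps(a+D))$. Hence $D=O(a)$, and \eqref{eql} follows from $\nu=\eps w+O(\eps)$.

The same substitution gives smooth functions $F_1,F_2,F_3$, depending only on $p$ and $\chi$, such that up to errors $O(\eps a)$
$$\nu=\eps w+\eps F_1(\eps t),\qquad h_0=\dot x+F_2(\eps t),\qquad \tfrac12\partial_xG(\dot z,\dot z)=\eps F_3(\eps t).$$
Here $F_2(0)=0$. We integrate the first equation and use \eqref{eql}. This yields \eqref{eqx} with $f=F_3-F_1\cdot\chi'-F_2'$.
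\end{proof}

The next lemma produces shorter curves. The choice of $s$ in its proof is the reflection familiar from trust--region problems, \cite{MS}.

\begin{lemma}\label{lem4}
Let $T>T_r$, and consider a sequence of geodesics with direction $(u,\theta)$. Suppose that, uniformly on $[0,T]$, the functions $x/a$ converge to a non--constant $X$ and
$$\dot\ell=\sum_{j=0}^{r-1}\phi_jb_j+x\theta+o(a),\qquad \phi_j\to t^j,$$
where the vectors $b_j\in\R^n$ may vary arbitrarily along the sequence. Then the arcs are eventually not minimizing.
\end{lemma}

\begin{proof}
By Lemma \ref{lem3}, there is $\zeta\in H^1_0$ orthogonal to $1,\dots,t^{r-1}$ with $\int\dot\zeta^2<\int\zeta^2$. Choose $\zeta_k\to\zeta$ in $H^1_0$ orthogonal to all $\phi_j$. For $s\in\R$ and $\mu\in\R^n$, put
$$\xi=as\zeta_k,\qquad \dot\eta=(\xi-\bar\xi)\theta+(x+\xi-\bar x-\bar\xi)\mu .$$
Let $\Gamma(s)=2s\int X\zeta+s^2\int\zeta^2$, so that $\Var(X+s\zeta)=\Var X+\Gamma(s)$. After division by $a^2$, equation \eqref{constr} reads
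$$\Gamma(s)\theta+o(1)+\big(\Var X+\Gamma(s)+o(1)\big)\mu=0 .$$
We solve it for $\mu$ and get competitors with $\|v\|=O(a)$. By \eqref{Ipath},
$$\frac{2I(v)}{a^2}\ \longrightarrow\ s^2\int(\dot\zeta^2-\zeta^2)+\frac{\Gamma(s)^2}{\Var X+\Gamma(s)} .$$
If $\int X\zeta\neq0$, take the non--zero root $s$ of $\Gamma$. Otherwise take a small $s\neq0$. In both cases the limit is negative, and Lemma \ref{lem1}(a) applies.
\end{proof}

We say that a vector in $V$ has \emph{order at least $r$} if the derivatives $\chi'(0),\dots,\chi^{(r)}(0)$ of its leaf geodesic are linearly independent. For a geodesic of $g$, let $\alpha$ be the largest angle between its velocity and $V$ during the time $[0,2\pi/\omega]$.

\begin{thm}\label{thm3}
Let $g$ be a smooth metric on $\N$. Consider regular geodesics with base points tending to $q$ and $\omega\to\infty$.

\textup{(a)} If $\omega\alpha\to\infty$, then $\omega\tc\to2\pi$.

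\textup{(b)} Let $r\ge2$, $\omega^r\alpha\to\infty$ and $\omega^{r-1}\alpha\to0$. If the initial velocities tend to a vector in $V_q$ of order at least $r$, then $\omega\tc\to T_r$.

\textup{(c)} Let $1\le r\le n-1$ and $r-1<\beta<r$. For every unit vector $u\in V_q$ of order at least $r$, there are regular geodesics starting at $q$ with $\omega\to\infty$, initial velocities tending to $u$, and $\omega^\beta\alpha\to1$.
\end{thm}

\begin{proof}
We treat (a) as the case $r=1$. We pass to subsequences freely and fix $T>2\pi$. The sine of the angle to $V$ equals $|\dot x|(1+O(\eps))$, so $\eps^r=o(a)$. Taylor expansion of \eqref{eql} and \eqref{eqx} gives
\begin{gather}
\dot\ell=\sum_{j=1}^r\frac{(\eps t)^{j-1}}{(j-1)!}\chi^{(j)}(0)+x\theta+o(a),\label{tl}\\
\dot x+\int_0^tx=\dot x(0)+\sum_{j=1}^r\frac{(\eps t)^j}{j!}\big(f^{(j-1)}(0)-w\cdot\chi^{(j)}(0)\big)+O(\eps^r+\eps a).\label{tx}
\end{gather}
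The left side of \eqref{tx} is $O(a)$, so the coefficients of the polynomial on the right are $O(a)$. The functions $x/a$ are uniformly Lipschitz. By \eqref{tx}, a subsequence converges in $C^1$ to a function $X$ such that $\dot X+\int_0^t X$ is a polynomial. Thus $X$ is analytic and $\max|\dot X|=1$. It follows that $a$ and $\alpha$ are comparable.

Lemma \ref{lem4} now gives $\limsup\omega\tc\le T_r$. Together with Theorem \ref{thm1} and $\tau_-\ge2\pi$, this proves (a).

For (b), let $2\pi<T<T_r$ and suppose that the arcs are not minimizing. We have $a=o(\eps^{r-1})$. The bound on the coefficients in \eqref{tx} gives
$$\eps w\cdot\chi^{(j)}(0)=O(\eps+a\eps^{1-j})\to0,\qquad j=1,\dots,r.$$
The vectors $\chi^{(j)}(0)$ have independent limits. So there are vectors $\theta'\to\theta$ orthogonal to all of them. Take $v=(\xi,\eta)$ and $e$ from Lemma \ref{lem1}(b), and put $\rho=\|v\|$. By \eqref{constr} and \eqref{tl},
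\begin{equation}\label{hard}
\sum_{j=1}^r\frac{\eps^{j-1}}{(j-1)!}\chi^{(j)}(0)\int t^{j-1}\xi+Q(v)=O(a\rho).
\end{equation}
Pairing with $\theta'$ gives $\theta'\cdot Q(v)=O(a\rho)$. Since $\theta'\cdot Q(v)/\rho^2\to\theta\cdot Q(e)\ge\frac12$, we get $\rho=O(a)$. Hence $Q(v)=O(a\rho)$, and \eqref{hard} yields
$$\int t^{j-1}\xi=O(a\eps^{1-j}\rho)=o(\rho),\qquad j=1,\dots,r.$$
So the first component of $e$ is orthogonal to all polynomials of degree less than $r$. By \eqref{Ipath} and Lemma \ref{lem3}, we have $I(e)>0$. This contradicts $\|e\|\le1$ and $\theta\cdot Q(e)\ge\frac12$.

For (c), take $\chi$ and $f$ corresponding to $u$. Since $r<n$, the equations $w\cdot\chi^{(j)}(0)=f^{(j-1)}(0)$, $j=1,\dots,r$, have arbitrarily large solutions $w$. Let $\gamma_\sigma$ be the geodesic with this $w$ and with initial velocity $(\sigma,\sqrt{1-\sigma^2}\,u)$. It is regular for $0<\sigma\le1$. For small $\sigma$, the polynomial in \eqref{tx} is $\sigma+O(\eps\sigma^2)$. For $\sigma=\eps^\beta$ we therefore get
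\begin{equation}\label{cos}
\dot x(t)=\sigma(\cos t+o(1)),
\end{equation}
and $\alpha/\sigma\to1$.
\end{proof}

\begin{rem}
Minimizers on $N_n$ change the sign of $\dot x$ at most twice. Since $T_2>5\pi/2$, formula \eqref{cos} with $r=2$ gives arbitrarily short minimizers that reverse three times. So the shape of optimal motions changes too.
\end{rem}

Let $\Lambda(q)$ be the set of all limit values of $\omega\tc$ along sequences of regular geodesics with base points tending to $q$ and $\omega\to\infty$.

\begin{thm}\label{thm4}
Let $n\geq3$ and let $g$ be a real analytic metric on $\N$ over the connected set $M$. Then exactly one of the following holds.

\textup{(a)} All geodesics of the leaves of $V$ run along straight lines in the coordinate $\ell$, and $\Lambda(q)=\{2\pi\}$ for every $q$.

\textup{(b)} Some geodesic of a leaf is not straight, and $\Lambda(q)\supset[2\pi,T_2]$ for every $q$. For growth vector $(4,7)$, we then have $\Lambda(q)=[2\pi,T_2]$.
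\end{thm}

\begin{proof}
Suppose that the leaf geodesics are straight, and fix $T>2\pi$. Then $\chi'(\eps t)=\phi(t)\chi'(0)$ with $\phi\to1$ uniformly. We need compactness of the functions $\dot x/a$, and we use the Bernstein inequality for analytic families, \cite{FY}. If $F(\mu,t)$ is holomorphic near $\{\mu_0\}\times\{|t|\le4T\}$, then
$$\max_{|t|\le2T}|F(\mu,t)|\le C\max_{|t|\le T}|F(\mu,t)|$$
for all $\mu$ near $\mu_0$, with $C$ independent of $\mu$. This applies to $F=\dot x$ and $\mu=(p,\eps,\dot z(0),\eps w)$, because the solutions for $\eps=0$ are entire. By Montel's theorem, a subsequence of $\dot x/a$ converges on $[0,T]$ to a non--zero function. Now \eqref{eql} and Lemma \ref{lem4} with $r=1$ give $\limsup\omega\tc\le2\pi$. Theorem \ref{thm1} gives the opposite bound.

Otherwise, some vector in $V$ has order at least two, and such vectors are dense by analyticity. Take a unit one at a point $q'$, and consider the geodesics $\gamma_\sigma$ from the proof of Theorem \ref{thm3} with $r=2$ and $\eps^{3/2}\le\sigma\le1$. At the two ends of this family, $\omega\tc$ tends to $T_2$ and to $2\pi$.

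The cut time is continuous along the family. Upper semicontinuity holds because limits of minimizers are minimizers. For lower semicontinuity, note that $\gamma_\sigma$ has no abnormal segments by analyticity. So before its cut time it is the unique minimizer and has no conjugate points, and nearby geodesics are then minimizing as well, \cite[Chapters 8 and 11]{ABB}.

Thus $[2\pi,T_2]\subset\Lambda(q')$. Letting $q'\to q$, a diagonal argument gives the same for $q$. For $n=3$, every direction has $2\pi\le\tau_-\le\tau_+\le T_2$, so Theorem \ref{thm1} gives equality.
\end{proof}

\begin{rem}
By Beltrami's theorem, case \textup{(a)} forces all leaves to have constant curvature. No finite jet of $g$ guarantees it. For example, $dx^2+(1+\ell_1^{2j})|d\ell|^2$ belongs to case \textup{(b)} for every $j\ge1$. The value $T_2$ is also the limit of the normalized cut time near abnormal lines of the free $(3,6)$ group, \cite{MM1}. There, however, it is already visible in the nilpotent model.
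\end{rem}

We finally return to the mechanism of \cite{HZ}. Its coordinates are the position $(X,Y)$ and angle $\vartheta$ of the root block, the angle $\varphi$ of the revolute joint, and the lengths $l_1,l_2,l_3>0$ of the branches. Put
$$v_1=\frac{l_3-l_1}{\sqrt3},\qquad v_2=2+l_1+l_3,\qquad S=(v_2+1)\cos\varphi-v_1\sin\varphi .$$
With $R_\vartheta$ the rotation by $\vartheta$, the conditions that the wheels do not slide are
$$d(X,Y,\varphi)=\ell\,d\vartheta,\qquad \ell=\big(R_\vartheta(v_1,v_2),\ -1-S/l_2\big).$$

\begin{cor}
Equip the trident mechanism with any analytic metric in which $\partial_{l_1},\partial_{l_2},\partial_{l_3}$ are orthonormal. Then $\Lambda(q)=[2\pi,T_2]$ at every configuration with $S\neq0$, whereas the nilpotent approximation gives only $2\pi$.
\end{cor}

\begin{proof}
Where $S\neq0$, the functions $x=\vartheta$, $\ell$ and $y=x\ell-(X,Y,\varphi)$ are local coordinates in which the distribution is $\N$. The leaves of $V$ are parametrized by $l=(l_1,l_2,l_3)$, and their geodesics are straight lines in $l$. On a leaf, $\ell$ is an invertible affine function of $(l_1,l_3,S/l_2)$, and $S$ is affine in $l$. Along a line in $l$,
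$$(S/l_2)''=-2l_2'(S'l_2-Sl_2')/l_2^3 .$$
This is non--zero for a generic line, while $(l_1,l_3)$ moves with constant non--zero velocity. Such a line is not straight in $\ell$, and Theorem \ref{thm4}(b) applies.
\end{proof}

\end{document}
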